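# What Can Be Learned from Pass–Fail Replications?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replication is often reduced to a verdict: the finding either is or is not significant again with its original sign. The probability of a pass, as a function of the original $p$-value, is the predictive power curve. The distribution of true effects determines this curve, and this paper asks whether the converse holds. We prove that it does, with no assumption on the distribution. One verdict per finding therefore identifies both the distribution of effect magnitudes and an arbitrary publication rule. The result holds at every significance level, but fails if a pass requires only the original sign. In that case, a literature in which 21% of effects are exactly zero can produce the same data as a literature with no null effects. We also show that minimizing the Brier score consistently estimates relative publication probabilities without a model of publication.

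## 1. Introduction

The headline result of a replication project is usually a count of passes and failures. Vu and Faridani (2026) study these verdicts through the *predictive power curve*, the probability of a pass given the original $p$-value. They show that the curve depends only on the symmetrized distribution of true effects and is unaffected by selective publication. They then estimate that distribution from published studies, using a model of publication, and compare the implied forecasts with actual verdicts.

This paper asks the reverse question: can two different distributions of true effects have the same predictive power curve? If so, even perfect forecasts would not validate the distribution behind them. If not, the curve reveals true effects by a route that publication bias does not affect.

We prove that the curve determines the symmetrized distribution. No smoothness, moment or support condition is needed, and knowing the curve on any interval of $p$-values is enough. Original $p$-values and verdicts therefore identify the entire publication rule up to scale.

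The conclusion depends on how a pass is defined. Because signs are normalized, a verdict at critical value $c$ carries information about two cutoffs, $c$ and $-c$. We show that two cutoffs always determine the distribution of true effects, while one need not. When a pass requires only sign agreement, the two cutoffs coincide and identification fails. Identification also fails if the normal power function is replaced by its logistic approximation.

**Related Literature.** The paper contributes to two strands of research. The first concerns identification under selective publication. Vu and Faridani (2026), building on Faridani (2026), require the publication rule to lie in a known family with an identified parameter. Chen, Guan, van Zwet and Ignatiadis (2025) require it to be constant on a known set. The closest result is that of Andrews and Kasy (2019), who identify an unrestricted rule from asymmetries in the joint density of original and replication estimates. Their argument needs the replication estimate itself. For a fixed ratio of sample sizes, we reach their conclusion from one bit of it. Predictive power was studied earlier by van Zwet and Goodman (2022).

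The second strand asks which posterior summaries determine a prior. The posterior mean does, because Tweedie's formula can be integrated (Dytso, Poor and Shamai, 2021, Proposition 14). Barnes, Dytso, Liu and Poor (2023) show that a linear posterior median forces a normal prior, and they use periodically modulated priors to show that this fails for other loss functions. Predictive power is the posterior mean of a nonlinear function, to which Tweedie's inversion does not apply, and our result covers every prior. Our counterexamples use the periodicity device familiar from the lognormal moment problem (Heyde, 1963).

Section 2 gives the identification results and Section 3 the estimator. Section 4 offers recommendations, and Section 5 concludes.

## 2. Theory

This section states the model and the main results. Appendix A derives them from a uniqueness result proved in Appendix B.

### 2.1 Setup

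We use the model of Andrews and Kasy (2019) in the form adopted by Vu and Faridani (2026).

1. **True effect.** A normalized effect $z$ is drawn from an arbitrary probability distribution $\pi$.
2. **Original study.** Its estimate is $\hat z\mid z\sim N(z,1)$.
3. **Publication.** The study is published with probability $s(\hat z)$, where $s$ is measurable, even and not almost everywhere zero.
4. **Replication.** A replication with $\gamma^2$ times the sample size gives $\hat z_r\sim N(\gamma z,1)$, independently of the original estimate and publication given $z$. The ratio $\gamma>0$ is known.

For published findings we observe $X=|\hat z|$, which is equivalent to the two-sided $p$-value, and the verdict
$$R=\mathbf 1\{\operatorname{sign}(\hat z)\,\hat z_r>c\}.$$
The critical value $c\ge0$ is known. The usual criterion has $c=1.96$, and sign agreement has $c=0$.

Let $\tilde\pi$ be the symmetrization of $\pi$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By Bayes' rule, as in Theorem 1 of Vu and Faridani (2026), $\Pr(R=1\mid X=x)$ equals
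$$r_\pi(x)=\frac{1}{f(x)}\int\Phi(\gamma z-c)\varphi(x-z)\,\tilde\pi(dz),\qquad f(x)=\int\varphi(x-z)\,\tilde\pi(dz).\tag{1}$$

The density of $X$ is proportional to $s(x)f(x)$. Without verdicts, no two distributions can be told apart for all publication rules. Given any $f_1$ and $f_2$, the rules
$$s_j=\min(f_1,f_2)/f_j\tag{2}$$
produce the same law of $X$.

### 2.2 Inverting the Predictive Power Curve

**Theorem 1 (Uniqueness).** *Let $c>0$. If $r_{\pi_1}=r_{\pi_2}$ on a set with a finite accumulation point, then $\tilde\pi_1=\tilde\pi_2$.*

The theorem has two consequences. The first concerns publication bias.

**Corollary 1 (Identification).** *Let $c>0$. The law of $(X,R)$ determines $\tilde\pi$, and determines $s$ almost everywhere up to a constant factor.*

The signs of the effects and the scale of $s$ do not affect the data, so nothing more can be identified. The rule $s$ may be discontinuous or nonmonotone, and may vanish on all insignificant results.

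The ratio $\gamma$ may also vary across findings. It suffices that $\gamma$ is observed, is independent of $(z,\hat z)$ given $X$, and takes some value with positive probability. The curve for that value is then known on a set of positive measure, and Theorem 1 applies.

The second consequence concerns validation. A forecast $\hat R$ is *perfectly calibrated* if $E[R\mid\hat R]=\hat R$.

**Corollary 2 (Calibration).** *Let $c>0$. The forecast $r_{\pi'}(X)$ computed from a candidate distribution $\pi'$ is perfectly calibrated if and only if $\tilde\pi'=\tilde\pi$.*

### 2.3 One Cutoff versus Two

To see why $c>0$ matters, retain the signs and define
$$F_\pi(c\mid x)=\Pr(\hat z_r\le c\mid\hat z=x),\qquad c,x\in\mathbb R.$$

**Theorem 2 (Two Cutoffs Suffice).** *Let $\pi_1$ and $\pi_2$ be arbitrary probability distributions. If $F_{\pi_1}(c\mid\cdot)=F_{\pi_2}(c\mid\cdot)$ for two distinct values of $c$, then $\pi_1=\pi_2$. One value suffices if the support of $\pi_1$ is bounded above or below.*

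For a symmetric distribution, the curve at cutoff $c$ determines the curve at cutoff $-c$. This is how Theorem 1 follows.

The main difficulty in Theorem 2 is unbounded support. Suppose two distributions have the same curves, and consider the ratio of their marginal densities far in the right tail. Comparing the two cutoffs forces this ratio to be nearly periodic. A single cutoff forces it to be nearly an average of its own translates, smoothed by normal noise. Such smoothing strictly reduces the oscillation of a periodic function, so the ratio must converge quickly to a constant. We then show that quick convergence is possible only if the ratio is exactly constant.

The second cutoff cannot be dropped. Let $\Lambda(u)=1/(1+e^{-u})$.

**Theorem 3 (One Cutoff Does Not Suffice).** *Fix $c,\alpha\in\mathbb R$ and $h>0$. For each $\tau\in[0,h)$ there is a distribution $\pi_\tau$ with support $\tau+h\mathbb Z$ such that*
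$$1-F_{\pi_\tau}(c\mid x)=\Lambda(\alpha+hx)\quad\text{for all }x.$$
*If $c=\alpha=0$, then $\pi_0$ and $\pi_{h/2}$ are symmetric. Under sign agreement, therefore, the law of $(X,R)$ identifies neither $\tilde\pi$ nor $s$ up to scale.*

The two literatures can be very different. With $\gamma=h=1$, the weights in Appendix A give $\pi_0(\{0\})\approx0.21$. Under $\pi_{1/2}$, every effect is at least half a standard error from zero. The disagreement about publication bias is unbounded: for fixed $x>0$, the two implied values of $s(x)/s(0)$ differ by a factor asymptotic to $\cosh(hx/2)$ as $h\to\infty$.

**Remark 1.** Theorem 1 also depends on the normal shape of the power function. Replace $\Phi(\gamma z-c)$ in (1) by $\Lambda(k(z-c))$ with $k>0$, and take
$$\tilde\pi(dz)\propto(1+e^{k(z-c)})(1+e^{-k(z+c)})\,e^{-z^2/2}\,\lambda(dz),$$
where $\lambda$ is any nonzero, symmetric, locally finite measure with period $k/2$. The curve is a ratio of fixed linear combinations of $A(x-k)$, $A(x)$ and $A(x+k)$, where $A(x)=\int e^{xz-z^2}\lambda(dz)$. Completing the square shows that $A(x)e^{-x^2/4}$ has period $k$. This factor cancels, so every such $\lambda$ gives the same curve.

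## 3. Nonparametric Estimation

Vu and Faridani (2026) use the Brier score to compare forecasts. Theorem 1 allows the same score to be used for estimation. Given i.i.d. observations $(X_i,R_i)$, let $\hat\pi_n$ be any symmetric distribution that comes within $1/n$ of minimizing
$$\frac1n\sum_{i=1}^n\bigl(R_i-r_{\pi'}(X_i)\bigr)^2$$
over all $\pi'$. Let $\hat f_n$ be the corresponding density in (1). The estimator uses no smoothing parameter and no model of $s$.

**Theorem 4 (Consistency).** *Let $c>0$ and let $X$ have unbounded support. With probability one:*

1. *For every $x$, the posterior of $z$ given $\hat z=x$ under $\hat\pi_n$ converges weakly to the posterior under $\tilde\pi$.*
2. *$\hat f_n(x)/\hat f_n(0)\to f(x)/f(0)$ uniformly on bounded sets.*
3. *For all bounded intervals $A,B\subset[0,\infty)$ with $\int_Bs>0$,*
$$\frac{\sum_i\mathbf 1\{X_i\in A\}/\hat f_n(X_i)}{\sum_i\mathbf 1\{X_i\in B\}/\hat f_n(X_i)}\longrightarrow\frac{\int_As(x)\,dx}{\int_Bs(x)\,dx}.$$

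The theorem concerns posteriors and ratios because the score does not control mass that $\hat\pi_n$ places far beyond the data. We claim no rate of convergence.

## 4. Recommendations

**Recommendation 1.** *If a replication is reduced to one bit, record significance in the original direction rather than direction alone.*

The first criterion identifies the model and the second need not. Full replication estimates should still be used when they are available, since identification says nothing about precision.

**Recommendation 2.** *To test an estimated distribution of true effects, run some replications at a fixed multiple of the original sample size.*

In that design, Corollary 2 implies that every error in $\tilde\pi$ produces some miscalibration in the population. Our results do not cover designs in which $\gamma$ has no atom, such as the idealized power rules in the validation exercise of Vu and Faridani (2026).

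## 5. Conclusion

The predictive power curve and the distribution of effect magnitudes determine one another. Because the curve is unaffected by selection on the $p$-value, pass–fail replications separate true effects from publication bias without a parametric model of either. This conclusion holds for every positive critical value and fails at zero.

## Appendix A. Proofs

Call a finite signed measure $\lambda$ *sub-Gaussian* if $\int e^{\varepsilon\theta^2}d|\lambda|<\infty$ for some $\varepsilon>0$. Equivalently, $\int e^{t\theta}d|\lambda|\le e^{C(1+t^2)}$ for some $C$ and all real $t$. Define
$$M_\lambda(t)=\int e^{t\theta}\lambda(d\theta),\qquad H^c_\lambda(t)=\int\Phi(c-\theta)e^{t\theta}\lambda(d\theta),\qquad H^\infty_\lambda=M_\lambda.$$
These functions are entire. The constant $C$ may change from line to line.

**Proof of Theorem 2.** Let $\mu_j$ be the image of $e^{-z^2/2}\pi_j(dz)$ under $\theta=\gamma z$. It is sub-Gaussian, and
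$$F_{\pi_j}(c\mid\gamma t)=H^c_{\mu_j}(t)/M_{\mu_j}(t).$$
Proposition B.1 shows that $\mu_1$ and $\mu_2$ are proportional, so $\pi_1=\pi_2$. Support bounded below reduces to support bounded above by reflecting $z$, $x$ and $c$. ∎

**Proof of Theorem 1.** The function $r_\pi(x)=1-F_{\tilde\pi}(c\mid x)$ is real analytic on $\mathbb R$, so the two curves agree on $\mathbb R$. Symmetry gives $F_{\tilde\pi}(-c\mid x)=1-F_{\tilde\pi}(c\mid-x)$. Apply Theorem 2 with the cutoffs $\pm c$. ∎

**Proof of Corollary 1.** The law of $X$ is absolutely continuous, so the data determine $r_\pi$ on a set of positive Lebesgue measure. Theorem 1 gives $\tilde\pi$, and hence $f$. Dividing the density of $X$ by $f$ gives $s$ up to scale. ∎

**Proof of Corollary 2.** The true curve is calibrated by definition. For the converse, suppose first that $\tilde\pi'$ is not the point mass at zero. Then $r_{\pi'}$ is strictly increasing, since its derivative is the posterior covariance of $z$ and $\Phi(\gamma z-c)$. Calibration therefore means $r_{\pi'}(X)=r_\pi(X)$ almost surely, and Theorem 1 applies.

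If $\tilde\pi'$ is the point mass at zero, calibration means $ER=\Phi(-c)$. Since $\Phi(u-c)+\Phi(-u-c)>2\Phi(-c)$ for $u\ne0$, every other $\tilde\pi$ has $ER\ge r_\pi(0)>\Phi(-c)$. ∎

**Proof of Theorem 3.** Define positive weights on $\tau+h\mathbb Z$ by $w(\tau)=1$ and
$$\Phi(\gamma z-c)\,w(z)=e^\alpha\,\Phi\bigl(c-\gamma(z-h)\bigr)\,w(z-h).\tag{3}$$
Set $\pi_\tau(\{z\})\propto e^{z^2/2}w(z)$. These masses are summable in both directions by the ratio test, because normal tails decay faster than any exponential. Multiplying (3) by $e^{xz}$ and summing gives
$$\sum_z\Phi(\gamma z-c)w(z)e^{xz}=e^{\alpha+hx}\sum_z\Phi(c-\gamma z)w(z)e^{xz}.$$
So the odds of exceeding the cutoff are $e^{\alpha+hx}$.

Now let $c=\alpha=0$ and $\tau\in\{0,h/2\}$. Replacing $z$ by $h-z$ in (3) shows that $w(-z)$ also solves (3). It is therefore proportional to $w(z)$, and equal to it because the sums agree. The rules (2) now give the same law of $(X,R)$ under $\pi_0$ and $\pi_{h/2}$. These rules are not proportional, because the two densities $f$ differ.

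For the asymptotic claim after the theorem, fix $x\ge0$ and note that $f(x)e^{x^2/2}\propto\sum_zw(z)\cosh(xz)$. For $z\ge h/2$, the term at $z+h$ is at most $2\Phi(-\gamma h/2)e^{hx}=o(1)$ times the term at $z$. Also $w(h)/w(0)\to1/2$ when $\tau=0$. Hence $e^{x^2/2}f(x)/f(0)$ is asymptotic to $\cosh^2(hx/2)$ under $\pi_0$ and to $\cosh(hx/2)$ under $\pi_{h/2}$. ∎

**Proof of Theorem 4.** Every candidate curve $r$ is monotone with values in $[0,1]$, and
$$(R-r(X))^2=R(1-r(X))^2+(1-R)r(X)^2.$$
The Glivenko–Cantelli theorem therefore gives almost sure uniform convergence of the score. Its limit is a constant plus $E(r(X)-r_\pi(X))^2$. Thus $r_{\hat\pi_n}\to r_\pi$ in $L^2$ of the law of $X$.

Fix such a sample path and any subsequence. Along a further subsequence, the curves converge pointwise on an unbounded set $\mathcal X$ of positive measure.

Let $\mu_n$ and $\mu$ be the posterior laws of $\gamma z$ given $\hat z=0$ under $\hat\pi_n$ and $\tilde\pi$. For $t\ge0$, the Chernoff bound $\Phi(c-\theta)e^{t\theta}\le e^{ct+t^2/2}$ gives
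$$M_{\mu_n}(t)\le\frac{e^{ct+t^2/2}}{1-r_{\hat\pi_n}(\gamma t)}.\tag{4}$$
Each $M_{\mu_n}$ is even and nondecreasing on $[0,\infty)$. Since $\mathcal X$ is unbounded, $\sup_nM_{\mu_n}(t)<\infty$ for every $t$. Along a further subsequence, $\mu_n$ converges weakly to a symmetric law $\mu^*$, and $M_{\mu_n}$ and $H^c_{\mu_n}$ converge to the transforms of $\mu^*$.

The curve of $\mu^*$ equals $r_\pi$ on $\mathcal X$, and hence everywhere by analyticity. Moreover,
$$1-r_\pi(\gamma t)=H^c_\mu(t)/M_\mu(t)\ge e^{-C(1+t^2)}.$$
Passing to the limit in (4) shows that $\mu^*$ is sub-Gaussian. Proposition B.1 with cutoffs $\pm c$ gives $\mu^*=\mu$.

The full sequence therefore converges together with its exponential moments, which proves part 1. Part 2 follows from $f(x)/f(0)=e^{-x^2/2}M_\mu(x/\gamma)$, because pointwise convergence of convex functions is locally uniform. Part 3 follows from part 2 and convergence of the empirical law of $X$, whose density is proportional to $sf$. ∎

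## Appendix B. Uniqueness Result and Proof

**Proposition B.1.** *Let $\mu_1,\mu_2$ be nonzero positive sub-Gaussian measures. If $H^c_{\mu_1}/M_{\mu_1}=H^c_{\mu_2}/M_{\mu_2}$ on $\mathbb R$ for two distinct real values of $c$, then $\mu_1$ and $\mu_2$ are proportional. One value suffices if $\mu_1$ has support bounded above.*

### B.1 Two Lemmas

The first lemma is a one-sided form of Hardy's (1933) uncertainty principle, proved by the classical argument.

**Lemma B.1.** *If $\lambda$ is sub-Gaussian and $M_\lambda(t)=O(e^{bt})$ as $t\to+\infty$, then $\lambda$ is supported in $(-\infty,b]$.*

*Proof.* Translate so that $b=0$. Discard the part of $\lambda$ on $(-\infty,0]$, whose transform is bounded for $t\ge0$. Then $M=M_\lambda$ satisfies $|M|\le C$ on the left half-plane and on the positive real axis. It also satisfies $|M(x+iy)|\le Ce^{Ax^2}$ for some $A>0$.

For $\varepsilon>0$, the function $M(w)e^{i\varepsilon w^2}$ has modulus $|M(w)|e^{-2\varepsilon xy}$. It is bounded by $C$ on the positive axis and on $\{x\ge0,\ 2\varepsilon y\ge Ax\}$. The sector between these sets is narrower than a right angle, and the function has order at most two. The Phragmén–Lindelöf principle gives the same bound in that sector.

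Letting $\varepsilon\to0$ and conjugating shows that $M$ is bounded on $\mathbb C$. It is therefore constant and equal to $M(-\infty)=0$, so $\lambda=0$. ∎

The second lemma finds points near which the transform of a signed measure behaves like a pure exponential. It uses two standard facts, both with absolute constants.

- **Landau's lemma** (Titchmarsh, 1986, §3.9). Suppose $M$ is analytic and $|M(w)/M(w_0)|<e^B$ on $|w-w_0|\le T$, with $B>1$. Let $w_j$ be its zeros in $|w-w_0|\le T/2$. Then $|M'(w)/M(w)-\sum_j(w-w_j)^{-1}|\le CB/T$ on $|w-w_0|\le T/4$.
- **Weak-type inequalities** (Hardy–Littlewood; Loomis, 1946). For a positive measure of mass $N$ on $\mathbb R$, the set where its maximal function or the modulus of its Hilbert transform exceeds $A$ has Lebesgue measure at most $CN/A$.

**Lemma B.2.** *Let $\lambda\ne0$ be sub-Gaussian with $a=\sup\operatorname{supp}\lambda<\infty$, and let $M=M_\lambda$. There are $t_n\to\infty$ and $\delta_n\to0$ such that:*

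1. *$M(t_n+y)/M(t_n)\to e^{ay}$ locally uniformly in $y\in\mathbb R$.*
2. *$|M(t_n+y)/M(t_n)|\le Ce^{ay+\delta_ny^2}$ for $|y|\le t_n/9$.*
3. *$|M(t_n)|\ge e^{-\delta_nt_n^2}$.*

*Proof.* After translating and rescaling, assume $a=0$ and $|M|\le1$ on the right half-plane. Fix $\delta>0$. By Lemma B.1 there is $T>1/\delta$ with $|M(T)|>e^{-\delta T}$.

Let $w_1,\dots,w_N$ be the zeros in $|w-T|\le T/2$, with multiplicity. Jensen's formula gives $N\le\delta T/\log2$. Landau's lemma gives
$$\frac{M'(w)}{M(w)}=\sum_j\frac1{w-w_j}+O(\delta),\qquad|w-T|\le T/4.$$

On the real axis the sum is real, because nonreal zeros come in conjugate pairs. Up to normalization, it is the Hilbert transform of the sum of the Cauchy laws with centers $\operatorname{Re}w_j$ and scales $|\operatorname{Im}w_j|$, with real zeros contributing point masses. Apply the weak-type inequalities to this measure and to the counting measure of the $\operatorname{Re}w_j$. They yield $t\in[7T/8,9T/8]$ such that
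$$\Bigl|\sum_j\frac1{t-w_j}\Bigr|\le C\delta,\qquad\#\{j:|t-\operatorname{Re}w_j|\le u\}\le C\delta u\quad\text{for all }u>0.$$
The $j$th nearest zero is thus at distance at least $j/(C\delta)$, so $\sum_j|t-w_j|^{-2}\le C\delta^2$.

For real $|y|\le T/8$,
$$\frac{M(t+y)}{M(t)}=e^{O(\delta|y|)}\prod_j\Bigl(1+\frac y{t-w_j}\Bigr).$$
As $\delta\to0$, this tends to one uniformly for bounded $y$, which gives part 1. The inequality $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ bounds its modulus by $Ce^{C\delta^2y^2}$, which gives part 2. Taking $y=T-t$ and using $\delta T>1$ gives $|M(t)|\ge e^{-C\delta^2T^2}$, which gives part 3. ∎

### B.2 Proof of Proposition B.1: Support Bounded Above

We begin with notation for both cases. As $t\to\infty$,
$$H^c_{\mu_j}(t)/M_{\mu_j}(t)\to\Phi(c-\sup\operatorname{supp}\mu_j).$$
The two supports therefore have the same supremum $\beta\le\infty$.

Put $\mu=\mu_1+\mu_2$ and $\nu=\mu_1-\eta\mu$, where $\eta\in[0,1]$ is zero until stated otherwise. Then $|\nu|\le\mu$. For each given cutoff,
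$$H^c_\nu/H^c_\mu=M_\nu/M_\mu.\tag{5}$$
We must show that $\nu$ is a multiple of $\mu$. With $K_\lambda(t)=\int e^{t\theta-\theta^2/2}\lambda(d\theta)$, we have
$$K_\lambda(t+y)\varphi(y)=\int e^{t\theta}\varphi(y-\theta)\,\lambda(d\theta),\qquad H^c_\lambda(t)=\int_{-\infty}^cK_\lambda(t+y)\varphi(y)\,dy.\tag{6}$$

Suppose now that $\beta<\infty$. Let $g=K_\nu/K_\mu$, so $|g|\le1$. Let $Y_t=\theta+V$, where $\theta$ has law proportional to $e^{t\theta}\mu(d\theta)$ and $V$ is an independent standard normal. By (5) and (6),
$$E[g(t+Y_t)\mid Y_t\le c]=E[g(t+Y_t)].\tag{7}$$
The law of $\theta$ increases stochastically in $t$ and converges to the point mass at $\beta$. Hence $Y_t\Rightarrow Y\sim N(\beta,1)$, and $\sup_{t\ge0}Ee^{\varepsilon Y_t^2}<\infty$ for some $\varepsilon>0$.

Suppose $g$ is not constant. Then $W=K_\nu'K_\mu-K_\nu K_\mu'$ is the transform of a nonzero sub-Gaussian measure whose support has supremum $a\le2\beta$. Apply Lemma B.2 to $W$. Since $g'=W/K_\mu^2$ and $K_\mu'/K_\mu$ increases to $\beta$,
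$$\psi_n(y):=\frac{g(t_n+y)-g(t_n)}{g'(t_n)}\longrightarrow\psi(y):=\int_0^ye^{(a-2\beta)u}\,du$$
locally uniformly.

For large $n$ we also have $|\psi_n(y)|\le Ce^{\varepsilon y^2/2}$ for all $y$. When $|y|\le t_n/9$, this follows from part 2 of the lemma. Otherwise it follows from $|g|\le1$ and part 3, which gives $|g'(t_n)|\ge e^{-o(t_n^2)}$.

By uniform integrability, (7) yields $E[\psi(Y)\mid Y\le c]=E\psi(Y)$. This is impossible because $\psi$ is strictly increasing. So $g$ is constant and $\nu$ is a multiple of $\mu$.

### B.3 Proof of Proposition B.1: Support Unbounded Above

Let $\beta=\infty$, and translate so that the cutoffs are $0$ and $d>0$.

**Step 1: Two approximate equations.** Write $\Phi(-\theta)=\varphi(\theta)m(\theta)$, where $m(\theta)=\int_0^\infty e^{-\theta u-u^2/2}du$ is Mills' ratio. On $u\ge0$, define
$$\rho(u)=ue^{-u^2/2},\qquad\rho_d(u)=(d-u)e^{du-u^2/2}.$$
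Let $U=\sum_{j\ge0}\rho^{*j}$ be the renewal measure of the probability density $\rho$, and put $\kappa=(\rho+\rho_d)*U$. The function $\kappa$ is bounded, because $U([u,u+1])\le U([0,1])<\infty$.

A hat denotes the Laplace transform with kernel $e^{-\theta u}$. Integration by parts gives $\theta m(\theta)=1-\hat\rho(\theta)$ and $\theta m(\theta-d)=1+\hat\rho_d(\theta)$. For $\theta>0$ it follows that $\hat U(\theta)=1/(\theta m(\theta))$, and hence
$$\frac{\Phi(d-\theta)}{\Phi(-\theta)}=e^{d\theta-d^2/2}\bigl(1+\hat\kappa(\theta)\bigr),\qquad\frac{\varphi(0)}{\Phi(-\theta)}=\iint e^{\theta(y-u)}y\varphi(y)\,dy\,U(du).\tag{8}$$

Choose $\varepsilon_0\in(0,1/4)$ with $(1-2\varepsilon_0)/(1+\varepsilon_0)\ge e^{-d/2}$, and let $b=\max(3,\|\kappa\|_\infty/\varepsilon_0)$. Let $\mu^+,\nu^+$ be the restrictions of $\mu,\nu$ to $(b,\infty)$. Define
$$S=H^0_{\mu^+},\qquad G=H^0_{\nu^+}/S,\qquad L(t)=e^{-bt}S(t),\qquad\ell=L'/L.$$
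Then $|G|\le1$, $L(-\infty)=0$, and $\ell$ is positive and increases to infinity.

For $t\ge0$, restriction changes each transform by $O(e^{bt})$. Also $H^c_{\mu^+}\ge S$ for $c\ge0$. Thus (5) gives
$$H^c_{\nu^+}(t)/H^c_{\mu^+}(t)=G(t)+O(1/L(t)),\qquad c\in\{d,\infty\},\quad t\ge0.\tag{9}$$

For $c=d$, the first identity in (8) turns (9) into
$$G(t+d)-G(t)=\int_0^\infty k_t(u)\bigl[G(t)-G(t+d-u)\bigr]du+O(1/L(t)),\tag{I}$$
where $k_t(u)=\kappa(u)e^{-bu}L(t+d-u)/L(t+d)$. Since $L(t+d-u)/L(t+d)\le e^{-\min(u,d)\ell(t)}$,
$$\int_0^\infty|k_t(u)|\,du\le\varepsilon_0,\qquad\int_0^\infty e^u|k_t(u)|\,du\le C/\ell(t).\tag{10}$$

For $c=\infty$, the second identity in (8) gives
$$\varphi(0)M_{\nu^+}(t)=\iint(GS)(t+y-u)\,y\varphi(y)\,dy\,U(du).$$
Insert the integral defining $S$, and use $\Phi(-\theta)e^{\theta y}\varphi(y)/\varphi(0)=\varphi(y-\theta)/(\theta\hat U(\theta))$. Then (9) becomes
$$G(t)=E_t\bigl[(1+V/\theta)\,G(Y)\bigr]+O(1/L(t)),\qquad Y=t+\theta+V-J.\tag{II}$$
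Under $E_t$, the three variables have the following laws:

- $\theta$ has law proportional to $e^{t\theta}\mu^+(d\theta)$.
- Given $\theta$, the variable $J\ge0$ has law $e^{-\theta u}U(du)/\hat U(\theta)$.
- $V$ is standard normal and independent of $(\theta,J)$.

Since $\theta>3$, we have $E_t|1+V/\theta|\le2$, which justifies the interchanges of integration. We also have $E_te^{2J}\le\hat U(1)$.

**Step 2: A dichotomy.** For $n\in\mathbb Z$, let $\omega_n$ be the oscillation of $G$ on $I_n=[nd,(n+1)d]$. Let $\Delta_n=\sup_{t\in I_n}|G(t+d)-G(t)|$, so that $|\omega_{n+1}-\omega_n|\le2\Delta_n$. We will prove
$$\omega_n=O(e^{-nd}).\tag{11}$$
Suppose, through Step 4, that (11) fails.

Call $n>0$ a *record* if $e^{nd}\omega_n\ge\max(1,e^{jd}\omega_j)$ for all $j\le n$. There are arbitrarily large records. At a record, for $t\in I_n$ and $u\ge0$,
$$|G(t)-G(t-u)|\le Ce^u\omega_n,\qquad1/L(t)\le Ce^{-2nd}\le Ce^{-nd}\omega_n.\tag{12}$$
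By (I) and (10),
$$\Delta_n\le C(\omega_n+\omega_{n+1})/\ell(nd)+Ce^{-nd}\omega_n.$$
At every sufficiently large record this forces $\omega_{n+1}\ge e^{-d}\omega_n$, so $n+1$ is also a record. All large $n$ are therefore records, and
$$\omega_{n+1}/\omega_n\to1,\qquad\Delta_n\le C\omega_n\bigl(1/\ell(nd)+e^{-nd}\bigr).\tag{13}$$

**Step 3: Choice of good intervals.** Let $\zeta(t)=E_t\theta=(\log M_{\mu^+})'(t)$. It increases to infinity. Convexity and the sub-Gaussian bound give $\zeta(t)\le Ct$ for $t\ge1$.

Fix $\tau\in(0,1)$. We claim that infinitely many $n$ satisfy both
$$\text{(a)}\ \ \omega_j\le(j/n)^\tau\omega_n\ \text{ for all }j\ge n,\qquad\text{(b)}\ \ \zeta(nd+d+1)\le(1+\tau)\zeta(nd-1).$$

Put $v_n=\sup_{j\ge n}j^{-\tau}\omega_j$, so $0<v_n\le2n^{-\tau}$. If (a) fails, then $v_{n+1}=v_n$. Along indices where it holds, $v_{n+1}/v_n\to1$ by (13). Since $\log v_N\le\log2-\tau\log N$, the number of $n\le N$ satisfying (a), divided by $\log N$, tends to infinity.

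On the other hand, the intervals $[nd-1,nd+d+1]$ have bounded overlap. The increasing function $\log\zeta$ rises by only $O(\log N)$ across the first $N$ of them. So (b) fails for only $O(\log N)$ indices $n\le N$, which proves the claim.

Choose a sequence $n\to\infty$ along which (a) and (b) hold with $\tau=\tau_n\to0$.

**Step 4: Contraction.** All estimates in this step hold along that sequence, uniformly in $t\in I_n$. Put
$$\zeta_n=\zeta(nd-1),\qquad\xi_n=\tau_n\zeta_n+\sqrt{\zeta_n}=o(\zeta_n).$$
Convexity and (b) give $E_te^\theta\le e^{(1+\tau_n)\zeta_n}$ and $E_te^{-\theta}\le e^{-\zeta_n}$. Consequently,
$$\Pr\nolimits_t(|\theta-\zeta_n|>\xi_n)\le2e^{-\sqrt{\zeta_n}},\qquad E_t\theta^4=O(\zeta_n^4).\tag{14}$$
Except with probability $O(e^{-\sqrt{\zeta_n}})$, the variable $Y$ therefore lies in the window
$$\mathcal W_n=\{y:|y-nd-\zeta_n|\le3\xi_n\}.$$

We first show that $\ell$ is large on this window. The number $b+\ell(nd+0.9\zeta_n)$ is the mean of $\theta$ after its law at $t=nd$ is reweighted by $m(\theta)e^{-(\theta-0.9\zeta_n)^2/2}$. The event $\theta\le\zeta_n/2$ receives weight at most $m(0)e^{-0.08\zeta_n^2}$. By (14), the event $|\theta-\zeta_n|\le0.1\zeta_n$ receives weight at least $\frac12m(1.1\zeta_n)e^{-0.02\zeta_n^2}$. Since $m(\theta)\ge1/(1+\theta)$, the first weight is negligible relative to the second. As $\theta>0$, it follows that eventually
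$$\ell(nd+0.9\zeta_n)\ge\zeta_n/3.$$

The window meets $O(\xi_n)$ intervals $I_j$. Each has $jd\ge nd+0.9\zeta_n$ and $j\le Cn$. By (a) and (13), these intervals satisfy
$$\omega_j\le(1+o(1))\omega_n,\qquad\sum_j\Delta_j\le C\omega_n(\xi_n/\zeta_n+e^{-nd})=o(\omega_n).$$
Let $\Psi$ be the $d$-periodic extension of $G$ from the first of them, taken half-open. Then
$$\operatorname{osc}\Psi\le(1+o(1))\omega_n,\qquad\sup_{\mathcal W_n}|G-\Psi|=o(\omega_n).$$

To control the rest of the line, use (a) when $Y\ge t$ and (12) when $Y<t$. They give
$$|G(Y)-G(t)|\le C\omega_n\bigl[(1+\theta+|V|)^2+e^{|V|+J}\bigr].$$
Condition (a) also gives $\sup|\Psi-G(t)|\le C\zeta_n^2\omega_n$. Thus $(1+V/\theta)(G(Y)-\Psi(Y))$ has second moment $O(\zeta_n^4\omega_n^2)$. By Cauchy–Schwarz, its expectation over $\{Y\notin\mathcal W_n\}$ is $o(\omega_n)$.

Finally, $E_t[V/\theta]=0$ and $E_t|V/\theta|\to0$, so $E_t[(V/\theta)\Psi(Y)]=o(\omega_n)$. Equation (II) becomes
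$$G(t)=E_t\Psi(Y)+o(\omega_n),\qquad t\in I_n.$$

The density of $V$ modulo $d$ is at least $q/d$, for some $q\in(0,1)$ depending only on $d$. By independence, the same holds for $Y$ modulo $d$. So $E_t\Psi(Y)$ is $q$ times the mean of $\Psi$ over a period, plus $1-q$ times a number between $\inf\Psi$ and $\sup\Psi$. Taking the oscillation over $t\in I_n$ gives
$$\omega_n\le(1-q+o(1))\,\omega_n.$$
This is impossible because $\omega_n>0$. Hence (11) holds.

**Step 5: Fast convergence forces bounded support.** So far $\eta=0$, so $0\le G\le1$. By (11), $G(t)$ has a limit in $[0,1]$ and approaches it at rate $O(e^{-t})$. Now take $\eta$ equal to this limit. This subtracts $\eta$ from $G$ and preserves (I), so
$$\sup_te^t|G(t)|<\infty.\tag{15}$$

We claim that $Z=|G|L$ is bounded. Suppose not. The function $Z$ is continuous and vanishes at $-\infty$. Call $t$ a *peak* if $Z(t)=\max_{u\le t}Z(u)$. There are peaks with $t$ and $Z(t)$ arbitrarily large.

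Take a peak $t\ge0$ with $\ell(t)\ge1$. The error in (I) is at most $C/L(t)=C|G(t)|/Z(t)$, so we may take $Z(t)$ large enough that this is at most $\varepsilon_0|G(t)|$. Let $t'$ maximize $Z$ on $(-\infty,t+d]$. By (I), (10) and the definition of $k_t$,
$$(1-2\varepsilon_0)|G(t)|\le(1+\varepsilon_0)\,Z(t')/L(t+d).$$
Therefore
$$Z(t')\ge e^{-d/2}|G(t)|L(t+d)\ge e^{d/2}Z(t).$$
So $t'\in(t,t+d]$ is another peak satisfying the same conditions. Since $L(t+d)\ge e^{t+d-t'}L(t')$, the first inequality also gives
$$e^{t'}|G(t')|\ge e^{d/2}\,e^t|G(t)|.$$
Iterating contradicts (15), which proves the claim.

The claim says that $H^0_{\nu^+}(t)=O(e^{bt})$. Lemma B.1, applied to $\Phi(-\theta)\nu^+(d\theta)$, gives $\nu^+=0$.

**Step 6: Conclusion.** Suppose $\nu\ne0$. By Step 5, $a=\sup\operatorname{supp}\nu\le b$. Apply Lemma B.2 to $K_\nu$. By (6) and sub-Gaussianity, for some $\varepsilon>0$,
$$\int_{|y|>t_n/9}|K_\nu(t_n+y)|\varphi(y)\,dy\le Ce^{at_n-\varepsilon t_n^2}=o(|K_\nu(t_n)|).$$
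Dominated convergence on the remaining range gives
$$H^c_\nu(t_n)/K_\nu(t_n)\to e^{a^2/2}\Phi(c-a),\qquad c\in\{0,\infty\}.$$
Hence $H^0_\nu(t_n)/M_\nu(t_n)\to\Phi(-a)>0$. By (5), this ratio equals $H^0_\mu(t_n)/M_\mu(t_n)$, which tends to zero because $\beta=\infty$. This contradiction shows that $\nu=0$. Thus $\mu_1=\eta(\mu_1+\mu_2)$, and the two measures are proportional. ∎
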